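\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\proofname}{\normalfont\scshape Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf Sharp bounds for the Bahadur efficiency of\\ multivariate Epps--Pulley tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The univariate Epps--Pulley test for normality has local Bahadur efficiency close to one against several standard alternatives. We show that its usual extension to $\R^d$ loses this property, however the weight is chosen. Against regular close alternatives with independent components, each weighted $L^2$-test based on the empirical characteristic function with a fixed rotation invariant weight has local efficiency at most $5/(d+4)$. For independent blocks of dimension at most $m$, the bound is $(m+4)/(d+4)$. Both bounds are sharp, and they cover the BHEP and energy tests. Under moment and smoothness conditions, the exact efficiency is also $O(1/d)$ at fixed alternatives with $s$ i.i.d.\ non-normal components, and for $s=o(d)$ we find the leading constant of the best exact slope. An affine invariant statistic that maximizes over orthonormal bases keeps the univariate local efficiencies against independent components in every dimension.
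\end{abstract}

\noindent{\small\em Test for multivariate normality; empirical characteristic function; Bahadur efficiency; independent components}

\section{Introduction}\label{sec:intro}
This article asks how much of the efficiency of the test of Epps and Pulley \cite{EP} can be carried over to higher dimensions. Ebner and Henze \cite{EH} point out two advantages of this test over procedures based on the empirical distribution function. Its local approximate Bahadur efficiencies against six close alternatives are high, and it has an affine invariant and consistent version in each dimension. We will see that no choice of the weight function lets this version keep the first advantage as the dimension grows.

Let $X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ with an absolutely continuous law, and let $H_0$ be the hypothesis that this law is normal. For $n>d$, write $\overline X_n$ and $S_n$ for the sample mean and the sample covariance matrix (with divisor $n$), and let $\psi_n$ be the empirical characteristic function of the scaled residuals $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. By a {\em weight} we mean a non-zero, orthogonally invariant measure $w$ on $\R^d\setminus\{0\}$ such that $\int\min(1,|t|^4)\,w({\rm d}t)<\infty$. Each weight gives an affine invariant statistic
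\begin{equation}\label{defT}
T_{n,w}=n\int\big|\psi_n(t)-\ee^{-|t|^2/2}\big|^2\,w({\rm d}t).
\end{equation}
The weight $w_\beta={\rm N}_d(0,\beta^2I_d)$ yields the BHEP statistic \cite{BH,HZ,HW}, which for $d=1$ is the Epps--Pulley statistic $T_{n,\beta}$. The weights $|t|^{-d-\alpha}{\rm d}t$, $0<\alpha<2$, yield the energy statistics \cite{SR,MMO}. The average of $T_{n,\beta}$ over all one-dimensional projections of the residuals is also of the form \eqref{defT}. To allow for combinations, such as the smallest $p$-value over a grid of tuning parameters, we let $\cT_d$ be the class of all sequences
\begin{equation}\label{defV}
V_n=\Psi_n(T_{n,w_1},\ldots,T_{n,w_J}).
\end{equation}
Here, $w_1,\ldots,w_J$ are finitely many weights that do not depend on $n$, and $\Psi_n$ is a Borel function that is non-decreasing in each argument. Large values of $V_n$ are significant.

The calculations of \cite{EH} complement those of Milo\v{s}evi\'c, Nikitin and Obradovi\'c \cite{MNO}. Meintanis, Milo\v{s}evi\'c and Obradovi\'c \cite{MMO} extended them numerically to energy weights and to $d=2$. For Gaussian weights, the underlying eigenvalue problem has been analysed in \cite{GPT} for $d=1$ and solved in \cite{EEHOR} for every $d$; like the latter paper, we use spherical harmonics. Henze \cite{He} showed that, as $\beta\to0$, the rescaled BHEP statistic tends to a combination of two measures of skewness. This limit turns out to be our extremal case. That kernel distances may be much smaller than the Kullback--Leibler divergence in high dimensions was demonstrated for particular kernels and alternatives by Reddi et al.\ \cite{RRPSW}. We are not aware of an earlier efficiency bound that holds for all weights.

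Section \ref{sec:eff} fixes the notions of efficiency and provides two tools. In Section \ref{sec:local} we prove that no member of $\cT_d$ has local efficiency above $(m+4)/(d+4)$ against a regular alternative with independent blocks of dimension at most $m$, and that this constant is best possible. Section \ref{sec:fixed} treats fixed alternatives with independent components, $s$ of which have a sufficiently regular law with skewness $\zeta$ while the others are normal. The optimal slope is then proportional to $s$, but the best slope in $\cT_d$ is $O(s/d)$, and it equals $(5\zeta^2/6+o(1))s/d$ if $s=o(d)$. Section \ref{sec:frame} shows that affine invariance does not force this loss, and Section \ref{sec:alt} returns to the six alternatives of \cite{EH}. Throughout, $n$ tends to infinity first, with $d$ held fixed. We make no claim about power at a fixed level or about weights that vary with $n$.

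\section{Approximate and exact Bahadur efficiency}\label{sec:eff}
Let $\gamma={\rm N}_d(0,I_d)$, with density $\varphi$, and let $\PP_0$ refer to sampling from $\gamma$. All alternatives are absolutely continuous and have finite second moments. A law is {\em standardized} if it has mean $0$ and covariance matrix $I_d$. If $\psi_P$ is the characteristic function of the standardized version of $P$, we put
\[
D_P(t)=\psi_P(t)-\ee^{-|t|^2/2},\qquad b_w(P)=\int|D_P|^2\dd w .
\]
Taylor's formula gives $|D_P(t)|\le\min(2,|t|^2)$, and the same bound holds for the empirical law of the residuals. By the strong law of large numbers and dominated convergence, $T_{n,w}/n\to b_w(P)$ almost surely under $P$.

If $L_n$ is the $p$-value of an affine invariant symmetric statistic $V_n$, the {\em upper and lower exact slopes} $\overline c_V(P)$ and $\underline c_V(P)$ are the upper and lower limits of $-(2/n)\log L_n$ under $P$. They are almost surely constant by the Hewitt--Savage law. The benchmark is the Bahadur--Raghavachari bound $\overline c_V(P)\le2K(P)$, where $K(P)$ is the infimum of the Kullback--Leibler divergence $\KL(P|Q)$ over all normal laws $Q$, see \cite{Ba,Ni}.

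Write $\|\cdot\|$ for the norm of the real space $L^2(\gamma)$, and let $\cH_k$ be the span of the products ${\rm He}_\alpha$, $|\alpha|=k$, of monic Hermite polynomials. The projection of $f$ onto $\cH_k$ is denoted by $f_k$, and $\Pi f=\sum_{k\ge3}f_k$. The {\em symbol} of $f_k=\sum c_\alpha{\rm He}_\alpha$ is the homogeneous polynomial $F_k(t)=\sum c_\alpha t^\alpha$. With $\widehat f(t)=\int\ee^{\ii t^\top x}f(x)\,\gamma({\rm d}x)$, we have
\begin{equation}\label{symbol}
\widehat f(t)=\ee^{-|t|^2/2}\sum_k\ii^kF_k(t),\qquad \|f_k\|^2=F_k(\partial)F_k,\qquad |F_k(t)|\le\frac{\|f_k\|\,|t|^k}{\sqrt{k!}} .
\end{equation}
In particular, $|\widehat{\Pi f}(t)|\le\|f\|\min(1,|t|^3)$, so that
\[
B_w(f)=\int|\widehat{\Pi f}|^2\dd w,\qquad \lambda_1(w)=\sup_{\|f\|=1}B_w(f)
\]
are finite.

We call a family $(P_\vartheta)$ with densities $g_\vartheta$ {\em regular with score $h\in L^2(\gamma)$} if $\Pi h\ne0$ and, as $\vartheta\downarrow0$,
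\begin{equation}\label{regular}
\int(1+|x|^2)\,|g_\vartheta-(1+\vartheta h)\varphi|\dd x=o(\vartheta),\qquad 2K(P_\vartheta)=\|\Pi h\|^2\vartheta^2+o(\vartheta^2).
\end{equation}
The second condition is the usual expansion of the slope of the likelihood ratio test, cf.\ Theorem 3.1 of \cite{MNO}. Let $\varphi_\vartheta$ be the normal density with the mean and the covariance matrix $\Sigma_\vartheta$ of $P_\vartheta$. By the first condition, $(g_\vartheta-\varphi_\vartheta)/\vartheta\to\varphi\,\Pi h$ in $L^1((1+|x|^2){\rm d}x)$. These functions annihilate affine functions, so their Fourier transforms are $O(\min(1,|t|^2))$ uniformly in $\vartheta$. At the point $\Sigma_\vartheta^{-1/2}t$, the transform has modulus $|D_{P_\vartheta}(t)|/\vartheta$. Dominated convergence thus gives
\begin{equation}\label{bexp}
b_w(P_\vartheta)=B_w(h)\vartheta^2+o(\vartheta^2).
\end{equation}
The {\em local approximate efficiency} of $T_{n,w}$ and the {\em local exact efficiencies} of $V$ are
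\[
e_w(h)=\frac{B_w(h)}{\lambda_1(w)\|\Pi h\|^2},\qquad
\overline e_V=\limsup_{\vartheta\downarrow0}\frac{\overline c_V(P_\vartheta)}{2K(P_\vartheta)},\qquad
\underline e_V=\liminf_{\vartheta\downarrow0}\frac{\underline c_V(P_\vartheta)}{2K(P_\vartheta)} .
\]
The number $\lambda_1(w_\beta)$ is the largest eigenvalue in the limit null law of the BHEP statistic (see Theorem 3.3 of \cite{EEHOR}). Hence, for $d=1$, $e_{w_\beta}(h)$ is the quantity tabulated in \cite{EH}.

Upper bounds for exact slopes will come from the classical change of measure argument, cf.\ \cite{Ba}.

\begin{lemma}\label{lem:upper}
Let $V$ be as in \eqref{defV}. If $b_{w_i}(Q)>b_{w_i}(P)$ for $i=1,\ldots,J$, then $\overline c_V(P)\le2\,\KL(Q|\gamma)$.
\end{lemma}

\begin{proof}
Choose $y_i$ strictly between $b_{w_i}(P)$ and $b_{w_i}(Q)$, and let $E_n$ be the event that $T_{n,w_i}\ge ny_i$ for each $i$. Under $P$, the observed values are eventually below $ny_i$, and then $L_n\ge\PP_0(E_n)$ by monotonicity of $\Psi_n$. The data processing inequality gives $-Q^n(E_n)\log\PP_0(E_n)\le n\KL(Q|\gamma)+\log2$, and $Q^n(E_n)\to1$.
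\end{proof}

Lower bounds will come from Chernoff's inequality; for related large deviation bounds with estimated parameters, see \cite{Ar}. Let $\cF$ be an orthogonally invariant class of functions on $\R^d$ that is uniformly bounded and uniformly Lipschitz, and put
\[
Z_n=\sup_{f\in\cF}\Big(\frac1n\sum_{j=1}^nf(Y_{n,j})-\int f\dd\gamma\Big).
\]

\begin{lemma}\label{lem:lower}
Let either $\tilde f=\Pi f$ for all $f$, or $\tilde f=f-\int f\dd\gamma$ for all $f$, and put $\Lambda(u)=\sup_{f\in\cF}\log\int\ee^{u\tilde f}\dd\gamma$. If $\liminf Z_n\ge z$ almost surely under $P$, then $\underline c_Z(P)\ge2(uz-\Lambda(u))$ for each $u\ge0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Both $\gamma$ and the empirical law of the residuals give mass at most $d/r^2$ to $\{|x|>r\}$. By the Arzel\`a--Ascoli theorem, there is a finite set $\cF_0\subset\cF$, not depending on $n$ or the sample, such that replacing $\cF$ by $\cF_0$ lowers $Z_n$ by at most $\varepsilon$.

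Let $E_n$ be the event that $(\overline X_n,S_n)$ lies in a fixed neighbourhood of $(0,I_d)$. We have $X_j-Y_{n,j}=\overline X_n+(S_n^{1/2}-I_d)Y_{n,j}$, and $f-\int f\dd\gamma-\tilde f$ is a $\gamma$-centred polynomial of degree at most two. If the neighbourhood is small enough, it follows that on $E_n$
\[
\Big|\frac1n\sum_jf(Y_{n,j})-\int f\dd\gamma-\frac1n\sum_j\tilde f(X_j)\Big|\le\varepsilon,\qquad f\in\cF_0 .
\]
Under $\PP_0$, the array of residuals is independent of $(\overline X_n,S_n)$. Therefore
\[
\PP_0(Z_n\ge z-\varepsilon)\,\PP_0(E_n)\le\sum_{f\in\cF_0}\PP_0\Big(\frac1n\sum_j\tilde f(X_j)\ge z-3\varepsilon\Big)\le|\cF_0|\,\ee^{-n(u(z-3\varepsilon)-\Lambda(u))}.
\]
Since $\PP_0(E_n)\to1$ and $\varepsilon$ is arbitrary, the assertion follows.
\end{proof}

For $\tilde f=\Pi f$ we have $|\tilde f(x)|\le C(1+|x|^2)$ uniformly over $\cF$. With $\lambda=\sup_\cF\|\Pi f\|^2$, this implies $\Lambda(u)\le\lambda u^2/2+O(u^3)$ as $u\to0$. The choice $u=z/\lambda$ gives
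\begin{equation}\label{lowerlocal}
\underline c_Z(P)\ge z^2/\lambda-O(z^3)\quad\text{as }z\to0 .
\end{equation}
For $w=w_\beta$ we have $(T_{n,w}/n)^{1/2}=Z_n$ with the class
\[
\cF_w=\Big\{x\mapsto\int v(t)\big(\cos t^\top x+\sin t^\top x\big)\,w({\rm d}t):\ \int v^2\dd w\le1\Big\}.
\]
Its members are bounded by one, and
\begin{equation}\label{dual}
\sup_{f\in\cF_w}\Big(\int g\,\Pi f\dd\gamma\Big)^2=B_w(g),\qquad g\in L^2(\gamma).
\end{equation}
Thus $\lambda=\lambda_1(w)$, and \eqref{bexp} and \eqref{lowerlocal} show that
\begin{equation}\label{bheplower}
\underline e_V\ge e_{w_\beta}(h)\qquad\text{for }V_n=T_{n,w_\beta}.
\end{equation}

\section{A sharp bound for local Bahadur slopes}\label{sec:local}
Call $h\in L^2(\gamma)$ {\em $m$-additive} if the coordinates can be split into disjoint blocks of size at most $m$ such that $h$ is a sum of functions, each depending on one block only. This is the case for a product of families each of which is regular or constantly standard normal and has dimension at most $m$. By affine invariance, our results also apply to the images of such families under non-singular affine maps. Thus $m=1$ covers the independent component model, with any number of non-normal components.

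\begin{theorem}\label{thm:local}
Let $1\le m\le d$, and let $(P_\vartheta)$ be regular with an $m$-additive score $h$. Then, for each weight $w$ and each $V\in\cT_d$,
\[
e_w(h)\le\frac{m+4}{d+4},\qquad \overline e_V\le\frac{m+4}{d+4}.
\]
For $h(x)=x_1(x_1^2+\ldots+x_m^2-m-2)$, the approximate and the exact local efficiencies of the BHEP test tend to $(m+4)/(d+4)$ as $\beta\to0$.
\end{theorem}

We will construct a score of smaller norm that produces at least as large a discrepancy as $h$ on every sphere of frequencies. In what follows, $U$ is uniformly distributed on the unit sphere of $\R^d$, $(x)_p$ is the rising factorial, and
\[
\omega_k(d)=2^k\lfloor k/2\rfloor!\,(d/2)_p,\qquad p=\lceil k/2\rceil .
\]
Notice that $\omega_k(1)=k!$.

\begin{lemma}\label{lem:sphere}
If $f\in\cH_k$ has symbol $F$, then $\omega_k(d)\,\E F(U)^2\le\|f\|^2$. Equality holds if $F$ is a multiple of $|t|^k$ (for even $k$) or of $t_1|t|^{k-1}$ (for odd $k$).
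\end{lemma}

\begin{proof}
We use the classical decomposition $F=\sum_{2j+l=k}|t|^{2j}H_l$, where $H_l$ is harmonic and homogeneous of degree $l$ (see \cite{SW}, Section IV.2). Its terms are orthogonal on the sphere and for the inner product $[F,G]=F(\partial)G$. For this inner product, multiplication by $|t|^2$ is adjoint to the Laplacian, which maps $|t|^{2j}H_l$ to $4j(d/2+l+j-1)|t|^{2j-2}H_l$. A homogeneous harmonic polynomial is its own symbol, so $[H_l,H_l]=\int H_l^2\dd\gamma=2^l(d/2)_l\,\E H_l(U)^2$. Hence
\[
\|f\|^2=\sum_{2j+l=k}2^kj!\,(d/2)_{j+l}\,\E H_l(U)^2,\qquad \E F(U)^2=\sum_{2j+l=k}\E H_l(U)^2 .
\]
Passing from $(j,l)$ to $(j-1,l+2)$ multiplies the coefficient by $(d/2+j+l)/j>1$. The smallest coefficient therefore belongs to $l\in\{0,1\}$, and it equals $\omega_k(d)$.
\end{proof}

For $p\ge2$, put
\[
\kappa_p=\prod_{i=p}^{2p-2}\frac{m+2i}{d+2i},\qquad\text{so that}\quad\kappa_2=\frac{m+4}{d+4},\quad\kappa_3=\frac{(m+6)(m+8)}{(d+6)(d+8)} .
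\]
We have $\kappa_{p+1}/\kappa_p=q(m)/q(d)$, where $q(x)=(x+4p-2)(x+4p)/(x+2p)$. For $x>0$, the logarithmic derivative of $q$ exceeds $2/(x+4p)-1/(x+2p)>0$. Thus $(\kappa_p)$ is non-increasing.

\begin{lemma}\label{lem:blocks}
Let $k\ge3$, and let $f\in\cH_k$ be $m$-additive with symbol $F$. Then $\omega_k(d)\,\E F(U)^2\le\kappa_{\lceil k/2\rceil}\|f\|^2$. If $k=4$ and $f$ depends on a single block, the factor $\kappa_2$ may be replaced by $\kappa_3$.
\end{lemma}

\begin{proof}
Write $f=\sum_jf^{(j)}$, where $f^{(j)}\in\cH_k$ depends on the $j$th block and has symbol $F^{(j)}$. By independence, $\|f\|^2=\sum_j\|f^{(j)}\|^2$. Let $m_j$ be the size of the $j$th block, and write that block of $U$ as $\rho_jU^{(j)}$ with $\rho_j\ge0$ and $|U^{(j)}|=1$. Then $U^{(j)}$ is uniform on its sphere and independent of $\rho_j$, and
\[
\sum_j\rho_j^2=1,\qquad \E\rho_j^{2i}=\frac{(m_j/2)_i}{(d/2)_i},\qquad F(U)=\sum_j\rho_j^kF^{(j)}(U^{(j)}).
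\]
For $k\in\{2p-1,2p\}$ we claim that
\begin{equation}\label{cross}
\E F(U)^2\le\sum_j\E\rho_j^{4p-2}\;\E F^{(j)}(U^{(j)})^2 .
\end{equation}
If $k=2p-1$, a change of sign of one block shows that the mixed terms vanish, and equality holds. If $k=2p$, write $\rho_j^k=\rho_j\cdot\rho_j^{2p-1}$ and apply the Cauchy--Schwarz inequality to the sum over $j$. Now use Lemma \ref{lem:sphere} in dimension $m_j$. The first assertion follows from
\[
\frac{\omega_k(d)}{\omega_k(m_j)}\,\E\rho_j^{4p-2}=\frac{(d/2)_p}{(m_j/2)_p}\cdot\frac{(m_j/2)_{2p-1}}{(d/2)_{2p-1}}=\prod_{i=p}^{2p-2}\frac{m_j+2i}{d+2i}\le\kappa_p .
\]
For a single block and $k=4$, \eqref{cross} holds with $\E\rho_j^8$ in place of $\E\rho_j^6$. This gives the factor $\kappa_2(m+6)/(d+6)\le\kappa_3$.
\end{proof}

\begin{proof}[\normalfont\scshape Proof of Theorem \ref{thm:local}]
Each $h_k$ is $m$-additive. Let $F_k$ be its symbol, and put $\sigma_k=(\E F_k(U)^2)^{1/2}$. For $k\ge3$, let $h_k^*\in\cH_k$ have the symbol
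\[
(-1)^{k/2}\sigma_k|t|^k\quad(k\text{ even}),\qquad(-1)^{(k-1)/2}\sigma_k\sqrt d\;t_1|t|^{k-1}\quad(k\text{ odd}),
\]
and put $h^*=\sum_{k\ge3}h_k^*$. The equality case of Lemma \ref{lem:sphere}, together with Lemma \ref{lem:blocks}, gives
\begin{equation}\label{normstar}
\|h^*\|^2=\sum_{k\ge3}\omega_k(d)\sigma_k^2\le\sum_{k\ge3}\kappa_{\lceil k/2\rceil}\|h_k\|^2\le\kappa_2\|\Pi h\|^2 .
\end{equation}
By \eqref{symbol}, the even degrees make up the real part of $\widehat{\Pi h}$ and the odd degrees its imaginary part. Minkowski's inequality and the choice of signs in $h^*$ show that, for each $r>0$,
\begin{equation}\label{mink}
\E|\widehat{\Pi h}(rU)|^2\le\ee^{-r^2}\Big\{\Big(\sum_{k\ge4\text{ even}}\sigma_kr^k\Big)^2+\Big(\sum_{k\ge3\text{ odd}}\sigma_kr^k\Big)^2\Big\}=\E|\widehat{h^*}(rU)|^2 .
\end{equation}
The right-hand side is positive because $\Pi h\neq0$. Consequently,
\begin{equation}\label{dom}
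B_w(h^*)\ge B_w(h)\quad\text{and}\quad B_w(h^*)>0\qquad\text{for each weight }w .
\end{equation}
We next show that \eqref{dom} implies
\begin{equation}\label{transfer}
\max\{e_w(h),\overline e_V\}\le\|h^*\|^2/\|\Pi h\|^2 ,
\end{equation}
which in view of \eqref{normstar} proves both bounds. For $e_w(h)$, use $B_w(h^*)\le\lambda_1(w)\|h^*\|^2$. For $\overline e_V$, fix $\varepsilon>0$. The range of $\Pi$ is closed and has finite codimension, so its bounded elements are dense in it. Approximating $(1+\varepsilon)h^*$, we find a bounded $f=\Pi f$ with $\|f\|\le(1+2\varepsilon)\|h^*\|$ and $B_{w_i}(f)>B_{w_i}(h)$ for $i=1,\ldots,J$. For small $\vartheta$, $Q_\vartheta=(1+\vartheta f)\gamma$ is a standardized law with
\[
b_{w_i}(Q_\vartheta)=B_{w_i}(f)\vartheta^2,\qquad2\,\KL(Q_\vartheta|\gamma)=\|f\|^2\vartheta^2+o(\vartheta^2).
\]
Now \eqref{bexp} and Lemma \ref{lem:upper} yield $\overline e_V\le\|f\|^2/\|\Pi h\|^2$, and \eqref{transfer} follows as $\varepsilon\to0$.

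It remains to prove sharpness. By \eqref{symbol}, $|\widehat{\Pi f}(t)-\widehat{f_3}(t)|\le\|f\|\,|t|^4$. Hence, uniformly for $\|f\|\le1$, the ratio $B_{w_\beta}(f)/\int|t|^6\dd w_\beta$ converges as $\beta\to0$ to the mean square of the symbol of $f_3$ at $U$. By Lemma \ref{lem:sphere}, $\lambda_1(w_\beta)/\int|t|^6\dd w_\beta\to1/\omega_3(d)$, and thus
\begin{equation}\label{smallbeta}
\lim_{\beta\to0}e_{w_\beta}(h)=\omega_3(d)\,\sigma_3^2/\|\Pi h\|^2 .
\end{equation}
The function $h$ in the statement belongs to $\cH_3$ and has the symbol $t_1(t_1^2+\ldots+t_m^2)$. It gives equality in each step of the proof of Lemma \ref{lem:blocks}, so the limit is $\kappa_2$. It is the score of the regular family $g_\vartheta=(1+\tanh(\vartheta h))\varphi$, and \eqref{bheplower} gives the assertion on exact efficiencies.
\end{proof}

Giving up the invariance of $w$ does not improve the approximate efficiency if the orientation of the blocks is unknown. Indeed, let $\overline w$ be the average of a non-invariant $w$ over the orthogonal group. Then $\lambda_1(\overline w)\le\lambda_1(w)$, and $B_{\overline w}(h)$ is the average of $B_w(h\circ O)$ over all orthogonal $O$. So the average of $e_w(h\circ O)$ is again at most $(m+4)/(d+4)$.

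\section{Exact slopes at fixed alternatives}\label{sec:fixed}
We now show that the loss is not confined to close alternatives. Let $\nu$ be a standardized, absolutely continuous and non-normal law on $\R$ with characteristic function $\psi$. We assume that
\begin{equation}\label{assnu}
\int x^4\,\nu({\rm d}x)<\infty,\qquad|\psi(u)|=O(|u|^{-\eta})\ \text{ as }|u|\to\infty,\ \text{ for some }\eta>0 .
\end{equation}
The second condition holds for each density of bounded variation. Put $\zeta=\int x^3\,\nu({\rm d}x)$ and
\[
P_{s,d}=\nu^{\otimes s}\otimes{\rm N}(0,1)^{\otimes(d-s)},\qquad c(s,d)=\sup_{V\in\cT_d}\overline c_V(P_{s,d}),\qquad1\le s\le d .
\]
The weights in this supremum may be tailored to $\nu$, $s$ and $d$. The benchmark is $2K(P_{s,d})=2sK(\nu)$.

\begin{theorem}\label{thm:fixed}
Assume \eqref{assnu}.
\begin{itemize}
\item[a)] There are constants $C$ and $d_0$, depending only on $\nu$, such that $c(s,d)\le Cs/d$ for $d\ge d_0$ and $1\le s\le d$.
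\item[b)] As $s/d\to0$,
\[
c(s,d)=\Big(\frac{5\zeta^2}{6}+o(1)\Big)\frac sd .
\]
The upper and lower exact slopes of the BHEP test with $\beta=d^{-1/2}$ have the same expansion.
\end{itemize}
\end{theorem}

In particular, if all components have law $\nu$, the best slope in $\cT_d$ stays bounded as $d\to\infty$, whereas the benchmark is $2dK(\nu)$.

In this section, $\tau=(s/d)^{1/2}\in[d^{-1/2},1]$, $P=P_{s,d}$ and $t=rU$. We write $\|\cdot\|_2$ for the $L^2$-norm with respect to $U$, and we put $A_Q(r)=\|D_Q(rU)\|_2$. The variables $N,N_1,N_2,\ldots$ are i.i.d.\ standard normal, and $C$ denotes constants that depend at most on $\nu$.

\begin{lemma}\label{lem:profile}
For all sufficiently large $d$, all $s\le d$ and all $r>0$,
\begin{equation}\label{prof1}
A_P(r)\le C\,\frac\tau d\,r^3(1+r)^{-11}.
\end{equation}
As $\tau\to0$, uniformly for $0<r\le\tau^{-1/2}$,
\begin{equation}\label{prof2}
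A_P(r)=\Big(\frac{\sqrt{15}\,|\zeta|}{6}+o(1)\Big)\frac\tau d\,r^3\ee^{-r^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\delta(u)=\psi(u)-\ee^{-u^2/2}$ satisfies $|\delta(u)+\ii\zeta u^3/6|\le Cu^4$ and $|{\rm Im}\,\delta(u)|\le C|u|^3$ on $\R$. Telescoping gives
\[
D_P(t)=\sum_{j\le s}\delta(t_j)G_j,\qquad G_j=\prod_{i<j}\psi(t_i)\prod_{i>j}\ee^{-t_i^2/2}.
\]
We have $|\psi(u)|=1-u^2/2+o(u^2)$ at zero and $|\psi(u)|<1$ for $u\ne0$. After decreasing $\eta$, both $|\psi(u)|$ and $\ee^{-u^2/2}$ are therefore at most $(1+u^2)^{-\eta}$ on $\R$. Fix an integer $M\ge6/\eta$, and split the indices $i\neq j$ into $M$ groups of sizes $d_l\ge d/(2M)$. If $R_l\le1$ is the sum of $U_i^2$ over the $l$th group, then
\[
|G_j|\le\prod_l(1+r^2R_l)^{-\eta}\le(1+r^2)^{-6}\prod_lR_l^{-\eta}.
\]
For each fixed integer $k$, the moments $\E R_l^{-k}=\prod_{i=1}^k(d-2i)/(d_l-2i)$ are bounded for large $d$. By H\"older's inequality, $(\E|G_j|^4)^{1/4}\le C(1+r)^{-12}$. The variables $G_j\,{\rm Im}\,\delta(t_j)$ are pairwise orthogonal, as a change of sign of the coordinate with the larger index shows. We treat the terms $G_j\,{\rm Re}\,\delta(t_j)$ by the triangle inequality. Since $\E U_j^{2k}\le(2k-1)!!\,d^{-k}$, the Cauchy--Schwarz inequality gives
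\[
A_P(r)\le C\big(\sqrt s\,r^3d^{-3/2}+s\,r^4d^{-2}\big)(1+r)^{-12},
\]
which implies \eqref{prof1}.

Now let $r^2\le1/\tau$, and put $R=\sum_{i\le s}t_i^2$ and $W_j=\prod_{i<j}\ee^{t_i^2/2}\psi(t_i)$. Then $|W_j-1|\le R\ee^{R/2}$, by the bound $|D_Q(t)|\le|t|^2$ in dimension $j-1$. Moreover,
\[
\E R^k=r^{2k}\frac{(s/2)_k}{(d/2)_k}\le(r^2\tau^2)^k(2k-1)!!\le\E(\tau N^2)^k ,
\]
so that $\E\ee^{2R}\to1$ and $\E[R^4\ee^{2R}]\to0$ as $\tau\to0$. We have
\[
\ee^{r^2/2}D_P(t)=-\frac{\ii\zeta}6\sum_{j\le s}t_j^3-\frac{\ii\zeta}6\sum_{j\le s}t_j^3(W_j-1)+\sum_{j\le s}\Big(\ee^{t_j^2/2}\delta(t_j)+\frac{\ii\zeta}6t_j^3\Big)W_j .
\]
Here, $\|\sum_jt_j^3\|_2^2=15sr^6/(d(d+2)(d+4))$, which gives the main term of \eqref{prof2}. The terms of the second sum are orthogonal, so its norm is $o(\sqrt s\,r^3d^{-3/2})=o(\tau r^3/d)$. The terms of the third sum are bounded by $Ct_j^4\ee^{R/2}$, so its norm is $O(sr^4d^{-2})=O(\tau^{3/2}r^3/d)$.
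\end{proof}

\begin{proof}[\normalfont\scshape Proof of Theorem \ref{thm:fixed}]
{\em Upper bounds.} If $A_Q(r)>A_P(r)$ for every $r>0$, then $b_w(Q)>b_w(P)$ for every weight, and Lemma \ref{lem:upper} gives $c(s,d)\le2\,\KL(Q|\gamma)$. We construct such a law as a mixture $Q=(1-\varepsilon)Q_1+\varepsilon Q_2$, in which $Q_1$ serves the low frequencies and $Q_2$ the high ones.

Fix $a,L>0$. Let $\chi(x)=\max(-L,\min(x,L))$ and $c_L=\E[N\chi(N)]$, so that $c_L\to1$ as $L\to\infty$. Put
\[
\alpha=2a\tau d^{-1/2},\qquad\varepsilon=C_1\tau^4/d,
\]
where $C_1=C_1(a,L,\nu)$ is chosen below. We take $d$ so large that $\alpha L\le1/2$ and $\varepsilon<1$. Let $Q_1$ be the law of
\[
\big(N_1,\ \sqrt{1+\alpha\chi(N_1)}\,N_2,\ \ldots,\ \sqrt{1+\alpha\chi(N_1)}\,N_d\big),
\]
and let $Q_2$ be the law of $\sqrt\xi\,(N_1,\ldots,N_d)$, where $\xi$ is an independent standard exponential variable. Both laws are standardized. We use the convexity of the divergence and the inequality $x-\log(1+x)\le x^2(1+2|x|)/2$ for $|x|\le1/2$ to obtain
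\begin{align}
2\,\KL(Q|\gamma)&\le(d-1)\,\E\big[\alpha\chi(N)-\log(1+\alpha\chi(N))\big]+\varepsilon d\,\E[\xi-1-\log\xi]\nonumber\\
&\le2a^2\tau^2(1+2\alpha L)+C_1\tau^4 .\label{cost}
\end{align}
With $y=r^2-t_1^2$, conditioning on $N_1$ and on $\xi$ gives
\begin{align*}
{\rm Im}\,D_{Q_1}(t)&=-\ee^{-y/2}\,\E_N\big[\sin(t_1N)\sinh(\alpha\chi(N)y/2)\big],\\
{\rm Re}\,D_{Q_1}(t)&=\ee^{-y/2}\,\E_N\big[\cos(t_1N)\big(\cosh(\alpha\chi(N)y/2)-1\big)\big],\\
D_{Q_2}(t)&=(1+r^2/2)^{-1}-\ee^{-r^2/2}.
\end{align*}

Suppose first that $r\ge\tau^{-1/2}$. Then $r\ge1$, so $D_{Q_2}(t)\ge c_0r^{-2}$ with an absolute constant $c_0>0$. Furthermore, $|{\rm Re}\,D_{Q_1}(t)|\le\alpha^2L^2y^2\ee^{-y/4}\le C\alpha^2L^2y^{-4}$, and $\E(1-U_1^2)^{-8}$ is bounded for large $d$. Since $r^{-8}\le\tau^3r^{-2}$, the real part of $D_Q$ and \eqref{prof1} give
\[
A_Q(r)\ge(c_0C_1-Ca^2L^2)\frac{\tau^4}{dr^2},\qquad A_P(r)\le C\frac{\tau^4}{dr^2}.
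\]
We choose $C_1$ so large that $A_Q(r)>A_P(r)$ in this range.

Suppose next that $r\le\tau^{-1/2}$. Then $\alpha y\le2ad^{-1/2}$. On the event $E=\{U_1^2\le d^{-3/4}\}$ we also have $t_1^2\le d^{-1/4}$, and hence
\[
{\rm Im}\,D_{Q_1}(t)=-\frac\alpha2\,(c_L+o(1))\,r^3\ee^{-r^2/2}\,U_1
\]
as $d\to\infty$, uniformly in $s$, $r$ and $U\in E$. Now $\E[U_1^2{\bf 1}_E]\ge d^{-1}-3d^{-5/4}$, and $D_{Q_2}$ is real. Therefore
\begin{equation}\label{lowfreq}
A_Q(r)\ge(ac_L-o(1))\,\frac\tau d\,r^3\ee^{-r^2/2},\qquad0<r\le\tau^{-1/2}.
\end{equation}
In the same range, $A_P(r)\le C(\tau/d)r^3\ee^{-r^2/2}$. This follows from \eqref{prof2} if $\tau$ is below some $\tau_0>0$, and from \eqref{prof1} otherwise. Taking $L=1$ and $a$ large, we obtain a) from \eqref{cost}. If $\tau\to0$, then \eqref{prof2} and \eqref{lowfreq} allow any $a>\sqrt{15}|\zeta|/(6c_L)$, and \eqref{cost} gives $\limsup c(s,d)/\tau^2\le2a^2$. As $L\to\infty$, this yields the upper bound in b).

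\medskip
{\em Lower bound in b).} Let $w=w_\beta$ with $\beta^2=1/d$, and put $z^2=b_w(P)$. Under $w$, $|t|^2$ has mean one and tends to one in probability. Lemma \ref{lem:profile} thus gives
\begin{equation}\label{zval}
z^2=\Big(\frac{5\zeta^2}{12\,\ee}+o(1)\Big)\frac{\tau^2}{d^2}.
\end{equation}
We have $\omega_3(d)=2d(d+2)$ and $\omega_4(d)=8d(d+2)$. The ratio $k!/\omega_k(d)=(1/2)_p/(d/2)_p$ is at most $3d^{-2}$ for $k\ge3$ and at most $15d^{-3}$ for $k\ge5$. Put $I_k=\int|t|^{2k}\ee^{-|t|^2}\dd w/\omega_k(d)$. The inequality in \eqref{mink} holds for every $h\in L^2(\gamma)$. Combining it with Lemma \ref{lem:sphere} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{lamval}
\lambda_1(w)\le\max\Big\{\sum_{k\ge3\text{ odd}}I_k,\sum_{k\ge4\text{ even}}I_k\Big\}\le\max\{I_3,I_4\}+\frac{15}{d^3}=\frac{1+o(1)}{2\,\ee\,d^2}.
\end{equation}

To apply Lemma \ref{lem:lower}, we need a bound for $\Lambda$ that is uniform in $d$. Let $f\in\cF_w$. By \eqref{dual} and Lemma \ref{lem:sphere}, $\|f_k\|^2\le I_k$ for $k\ge3$, whence
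\[
\int|\nabla\Pi f|^2\dd\gamma=\sum_{k\ge3}k\|f_k\|^2\le\frac3{d^2}\int|t|^2\dd w=\frac3{d^2}.
\]
The Hessian of $f$ has operator norm at most $(2\int t_1^4\dd w)^{1/2}=\sqrt6/d$, and the Hessian of $\Pi f$ is obtained from it by subtracting its $\gamma$-mean. So $d\,|\nabla\Pi f|$ is $5$-Lipschitz and has mean at most $\sqrt3$. We use two standard facts (see \cite{Pi}, Chapter 2). If $g$ is $1$-Lipschitz, then $\gamma(g\ge\int g\dd\gamma+x)\le\exp(-2x^2/\pi^2)$ for $x>0$. If $g$ is smooth and centred, the Maurey--Pisier inequality states that $\int\ee^{g}\dd\gamma\le\int\exp(\pi^2|\nabla g|^2/8)\dd\gamma$. Together, they give $\int\exp(c_1d\,|\Pi f|)\dd\gamma\le4$ with an absolute constant $c_1>0$. Expanding the exponential function, we obtain for $\tilde f=\Pi f$
\[
\Lambda(u)\le\lambda_1(w)u^2/2+C(u/d)^3,\qquad0\le u\le c_1d/2 .
\]
Take $u=2\ee d^2z$, so that $u/d=O(\tau)$. Lemma \ref{lem:lower}, \eqref{zval} and \eqref{lamval} show that the lower exact slope of the BHEP test is at least
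\[
2\,\ee\,d^2z^2-o(\tau^2)=\big(5\zeta^2/6+o(1)\big)\tau^2 .\qedhere
\]
\end{proof}

\section{An extension that keeps the univariate efficiencies}\label{sec:frame}
The loss found above can be avoided by maximizing over directions instead of averaging. For a unit vector $o$, let $T_{n,\beta}(o)$ be the univariate Epps--Pulley statistic of $o^\top Y_{n,1},\ldots,o^\top Y_{n,n}$. These numbers already have mean zero and variance one. Put
\[
M_{n,\beta}=\max_{(o_1,\ldots,o_d)}\ \sum_{j=1}^dT_{n,\beta}(o_j),
\]
where the maximum is over all orthonormal bases of $\R^d$. An affine map of the data multiplies the residuals by an orthogonal matrix, so $M_{n,\beta}$ is affine invariant. Maximizing a univariate normality statistic over directions goes back to Malkovich and Afifi \cite{MA}, and maximizing a sum of marginal contrasts over bases is the principle of independent component analysis \cite{Co}. In the next theorem, $b_\beta$, $e_\beta$ and $\lambda_1(\beta)$ are the univariate quantities for the weight ${\rm N}(0,\beta^2)$.

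\begin{theorem}\label{thm:frame}
Let $\beta>0$ and $1\le s\le d$.
\begin{itemize}
\item[a)] If $P_\vartheta$ is the product of $s$ regular univariate families with scores $h^{(1)},\ldots,h^{(s)}$ and of $d-s$ standard normal laws, then
\[
\underline e_M\ge\frac{\sum_je_\beta(h^{(j)})\,\|\Pi h^{(j)}\|^2}{\sum_j\|\Pi h^{(j)}\|^2}.
\]
\item[b)] We have $\underline c_M(P_{s,d})\ge s\,b_\beta(\nu)$. Moreover, $\underline c_M(P)>0$ for each absolutely continuous non-normal $P$ with finite second moments.
\end{itemize}
\end{theorem}

\begin{proof}
We have $(M_{n,\beta}/n)^{1/2}=Z_n$ for the class of functions $f(x)=\sum_ja_jf^{(j)}(o_j^\top x)$. Here, $(o_j)$ is an orthonormal basis, $\sum a_j^2\le1$, and each $f^{(j)}$ belongs to the univariate class $\cF_{w_\beta}$. Under $\gamma$, the summands are independent. Hence
\[
\|\Pi f\|^2=\sum_ja_j^2\|\Pi f^{(j)}\|^2\le\lambda_1(\beta).
\]
If $P$ is a product of univariate laws $P^{(j)}$, the coordinate basis shows that $\liminf Z_n^2\ge\sum_jb_\beta(P^{(j)})$ almost surely. Also, $K(P)=\sum_jK(P^{(j)})$. Part a) now follows from \eqref{regular}, \eqref{bexp} and \eqref{lowerlocal}.

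For b), take $\tilde f=f-\int f\dd\gamma$. Since $|f^{(j)}|\le1$, Hoeffding's lemma gives $\Lambda(u)\le u^2/2$, and Lemma \ref{lem:lower} yields $\underline c_M(P)\ge z^2$. For $P_{s,d}$ we may take $z^2=s\,b_\beta(\nu)$. For a general non-normal $P$, some one-dimensional projection of its standardized version is non-normal, so we may take $z>0$.
\end{proof}

Under \eqref{assnu}, Theorems \ref{thm:fixed} and \ref{thm:frame} show that, for large $d$, the exact slope of $M_{n,\beta}$ at $P_{s,d}$ exceeds that of every member of $\cT_d$ by a factor of at least a constant times $d$, uniformly in $s$. Computing $M_{n,\beta}$ requires a non-convex maximization, which we do not address.

\section{Alternatives}\label{sec:alt}
The six alternatives used in \cite{MNO,EH} are regular, with the following scores. Here, $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item Lehmann: $h=1+\log\Phi$;
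\item first Ley--Paindaveine: $h=2\Phi-1$;
\item second Ley--Paindaveine: $h=-\pi\cos(\pi\Phi)$;
\item contamination with ${\rm N}(1,1)$, ${\rm N}(0.5,1)$ or ${\rm N}(0,0.5)$: $h+1$ is the density of the contaminating law with respect to ${\rm N}(0,1)$.
\end{itemize}
If any positive number of independent components follow these alternatives and the others are normal, Theorem \ref{thm:local} gives the bound $5/(d+4)$. For a single non-normal component we can say more. Let $e^*(d)=\sup_{V\in\cT_d}\overline e_V$, and let $\varrho=\|h_3\|^2/\|\Pi h\|^2$ be the share of skewness in the score. Then
\begin{equation}\label{two}
\frac{5\varrho}{d+4}\ \le\ e^*(d)\ \le\ \frac{5\varrho}{d+4}+\frac{63(1-\varrho)}{(d+6)(d+8)} .
\end{equation}
The lower bound follows from \eqref{smallbeta} and \eqref{bheplower}, because Lemma \ref{lem:blocks} is an equality for $m=1$ and $k=3$. The upper bound follows from \eqref{normstar}, \eqref{transfer} and the last assertion of Lemma \ref{lem:blocks}.

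For the first Ley--Paindaveine alternative, $\|\Pi h\|^2=1/3-1/\pi$ and $\|h_3\|^2=1/(24\pi)$, so $\varrho=1/(8(\pi-3))$. For the scale contamination, $\varrho=0$ by symmetry. For contamination with ${\rm N}(\mu,1)$,
\[
|\widehat{\Pi h}(t)|=\ee^{-|t|^2/2}\,\big|\ee^{\ii\mu t_1}-1-\ii\mu t_1+\mu^2t_1^2/2\big|\le\ee^{-|t|^2/2}\,|\mu t_1|^3/6=|\widehat{h_3}(t)| .
\]
Thus \eqref{dom} holds with $h_3^*$ in place of $h^*$, and the lower bound in \eqref{two} is the exact value:
\begin{equation}\label{location}
e^*(d)=\sup_we_w(h)=\frac5{d+4}\cdot\frac{\mu^6/6}{\ee^{\mu^2}-1-\mu^2-\mu^4/2},\qquad d\ge1 .
\end{equation}
For $d=1$, this is about $0.7635$ if $\mu=1$ and $0.9383$ if $\mu=0.5$. So no weight can appreciably improve the value $0.760$ reported in \cite{EH} for $\mu=1$ and $\beta=0.25$. The value $0.945$ reported there for $\mu=0.5$ slightly exceeds \eqref{location}, presumably because the eigenvalue was obtained by simulation.

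\begin{table}[t]
\centering
\begin{tabular}{r|rrrrr|c}
Alt.$\backslash d$ & 2 & 5 & 10 & 20 & 50 & $M_{n,1}$, any $d$\\ \hline
Lehmann & 0.834 & 0.556 & 0.358 & 0.209 & 0.093 & 0.752\\
1st Ley--Paindaveine & 0.828 & 0.543 & 0.341 & 0.195 & 0.085 & 0.948\\
2nd Ley--Paindaveine & 0.834 & 0.556 & 0.358 & 0.209 & 0.093 & 0.992\\
Contamination, N(1,1) & 0.637 & 0.425 & 0.273 & 0.160 & 0.071 & 0.505\\
Contamination, N(0.5,1) & 0.782 & 0.522 & 0.336 & 0.196 & 0.087 & 0.661\\
Contamination, N(0,0.5) & 0.788 & 0.441 & 0.219 & 0.087 & 0.020 & 0.593
\end{tabular}
\caption{Local Bahadur efficiency for one non-normal component: upper bounds for the whole class $\cT_d$ (rounded upwards), and a lower bound for $M_{n,1}$}\label{tab}
\end{table}

Table \ref{tab} lists the resulting bounds. Rows 1 and 3 use Theorem \ref{thm:local}, rows 2 and 6 use \eqref{two}, and rows 4 and 5 use \eqref{location}. The last column is the lower bound $e_\beta(h)$ of Theorem \ref{thm:frame} for $\beta=1$, with numerical values taken from Table 2 of \cite{MMO}. With these values, for $d\ge5$ the single statistic $M_{n,1}$ is locally more efficient than every member of $\cT_d$ against each of the six alternatives, even if the weights are chosen separately for each of them.

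\begin{thebibliography}{99}\small
\bibitem{Ar} M.~A. Arcones. On the Bahadur slope of the Lilliefors and the Cram\'er--von Mises tests of normality. {\em IMS Lecture Notes Monogr. Ser.}, 51:196--206, 2006.
\bibitem{Ba} R.~R. Bahadur. {\em Some Limit Theorems in Statistics}. SIAM, Philadelphia, 1971.
\bibitem{BH} L.~Baringhaus and N.~Henze. A consistent test for multivariate normality based on the empirical characteristic function. {\em Metrika}, 35:339--348, 1988.
\bibitem{Co} P.~Comon. Independent component analysis, a new concept? {\em Signal Processing}, 36:287--314, 1994.
\bibitem{EEHOR} B.~Ebner, D.~Edelmann, N.~Henze, F.~Ouimet, and D.~Richards. Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464, 2026.
\bibitem{EH} B.~Ebner and N.~Henze. Bahadur efficiencies of the Epps--Pulley test for normality. arXiv:2106.13962, 2021.
\bibitem{EP} T.~W. Epps and L.~B. Pulley. A test for normality based on the empirical characteristic function. {\em Biometrika}, 70:723--726, 1983.
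\bibitem{GPT} N.~Gkoumas, N.~Papadatos, and S.~Trevezas. Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395, 2026.
\bibitem{He} N.~Henze. Extreme smoothing and testing for multivariate normality. {\em Statist. Probab. Lett.}, 35:203--213, 1997.
\bibitem{HW} N.~Henze and T.~Wagner. A new approach to the BHEP tests for multivariate normality. {\em J. Multivariate Anal.}, 62:1--23, 1997.
\bibitem{HZ} N.~Henze and B.~Zirkler. A class of invariant consistent tests for multivariate normality. {\em Comm. Statist. Theory Methods}, 19:3595--3617, 1990.
\bibitem{MA} J.~F. Malkovich and A.~A. Afifi. On tests for multivariate normality. {\em J. Amer. Statist. Assoc.}, 68:176--179, 1973.
\bibitem{MMO} S.~G. Meintanis, B.~Milo\v{s}evi\'c, and M.~Obradovi\'c. Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604, 2022.
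\bibitem{MNO} B.~Milo\v{s}evi\'c, Ya.~Yu. Nikitin, and M.~Obradovi\'c. Bahadur efficiency of EDF based normality tests when parameters are estimated. arXiv:2106.07437, 2021.
\bibitem{Ni} Ya.~Yu. Nikitin. {\em Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press, 1995.
\bibitem{Pi} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.
\bibitem{RRPSW} S.~J. Reddi, A.~Ramdas, B.~P\'oczos, A.~Singh, and L.~Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. arXiv:1406.2083, 2014.
\bibitem{SW} E.~M. Stein and G.~Weiss. {\em Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{SR} G.~J. Sz\'ekely and M.~L. Rizzo. A new test for multivariate normality. {\em J. Multivariate Anal.}, 93:58--80, 2005.
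\end{thebibliography}

\end{document}
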